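\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Minimax Control of Linear Cost Networks with Positive Costs\\ Is Polynomially Equivalent to Simple Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study positive linear systems with coupled input constraints in which some inputs belong to an adversary. For rational data, positive state costs and nonnegative input costs, we show that three problems are polynomial-time equivalent to solving simple stochastic games: deciding whether the optimal cost is finite, computing it exactly, and comparing the optimal growth rate with a threshold. Neither stability nor conservation of mass is assumed, and the result covers entropy games. It follows from a more general theorem. Equilibria of leaky networks coupled through differences, using sums, minima, maxima and arbitrary efficiently computable nondecreasing scalar functions, can be approximated to exponential accuracy by one stochastic game of polynomial size. When there is no adversary and a bound on the cost is known, logarithmically many discounted Markov decision processes on the graph of the network suffice.
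\end{abstract}

\section{Introduction}

Positive systems describe quantities that are stored, moved and multiplied, such as goods, heat and populations. With a linear cost and suitable input constraints, their Bellman equation has a linear solution \cite{rantzer}. Ohlin, Tegling and Rantzer \cite{ohlin} established this for networks with coupled input constraints. They observed that shortest path problems and Markov decision processes (MDPs) are special cases, and proposed carrying the tools of those subjects over to optimal control. A class of such systems is related to stochastic shortest paths in \cite{heuristic}, and adversarial inputs are treated in \cite{minimax}.

The obstacle to such a transfer is growth. Probability is conserved, whereas a positive system can amplify its state. If every policy is stable, a diagonal change of variables removes the amplification \cite{veinott,feinberg}. If even one policy is unstable, no such scaling exists, since scaling preserves spectral radii. This raises the question of whether control of positive systems is computationally harder than its stochastic special case.

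In this paper we show that it is not, even against an adversary, provided that state costs are positive and input costs nonnegative. Theorem~\ref{th:main} makes minimax control of the networks in \cite{ohlin} polynomial-time equivalent to Condon's simple stochastic games \cite{condon}. We do not give a polynomial-time algorithm for either problem, but one for either would solve both. The reduction rests on Theorem~\ref{th:general}, which shows that a finite stochastic game can simulate any efficiently computable monotone dependence on the difference of two variables, with error exponentially small in the size of the game.

The same equations have been studied in computer science. Etessami, Wojtczak and Yannakakis \cite{ewy} obtained them for one-exit recursive stochastic games with positive rewards. They proved membership in NP~$\cap$~coNP and gave a reduction \emph{from} simple stochastic games. The growth rate problem is the entropy game of Asarin et al.\ \cite{asarin}, which is also in NP~$\cap$~coNP. Akian et al.\ \cite{akian} represented entropy games, in logarithmic coordinates, as stochastic games with \emph{infinite} action sets, and algorithms for special classes appear in \cite{akian,allamigeon}. We know of no earlier polynomial reduction of these problems \emph{to} finite stochastic games. That direction is our contribution.

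Several ingredients are borrowed. Sawtooth functions give exponentially accurate approximations by small circuits in the work of Yarotsky \cite{yarotsky}. Simulating negation within a monotone computation is familiar from dual-rail logic, slice functions \cite{berkowitz} and the work of Hrube\v{s} \cite{hrubes}. We also use the Faber--Schauder expansion and the classical factorization of an increasing bi-Lipschitz function into maps close to the identity. For systems without inputs, a reduction to a short sequence of diagonally dominant problems is given in \cite{ajss}. Theorem~\ref{th:mdp} is a counterpart for controlled systems.

Section II fixes notation and formulates the problem. Section III states the two main theorems and derives the first from the second, which is proved in Section IV. Section V gives a more economical reduction for networks without an adversary. Section VI contains a nonlinear example, and Section VII concludes.

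\section{Preliminaries}

\subsection{Notation}
Inequalities, exponentials and logarithms of vectors are taken entry by entry. We write $\one$ for the vector of ones and $e_k$ for the $k$th unit vector, and use the convention $0\cdot\infty=0$. The symbol $\opt$ stands for a minimum or a maximum, as prescribed by the data. All data are rational and written in binary, and ``polynomial'' refers to their total bit size.

\subsection{Problem setup}
Let the input be divided into groups $u_i\in\R^{m_i}$, $i=1,\dots,M$, each owned by either the controller or the adversary. Consider
\begin{equation}\label{eq:prob}
\begin{aligned}
J^*(x_0)&=\inf\,\sup\ \sum_{t=0}^\infty\left[s^\top x(t)+r^\top u(t)\right],\\
x(t+1)&=Ax(t)+Bu(t),\quad x(0)=x_0\in\R^n_+,\\
u_i(t)&\ge0,\quad \one^\top u_i(t)\le E_i^\top x(t),
\end{aligned}
\end{equation}
where $E_i\in\R^n_+$. The infimum is over causal control policies and the supremum over admissible inputs of the adversary. We denote by $B_{ij}$ and $r_{ij}$ the column of $B$ and the entry of $r$ that multiply the $j$th entry $u_{ij}$ of $u_i$. If the controller owns every group, this is the problem of \cite{ohlin}.

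The optimal growth rate from node $k$ is
\[
\lambda_k=\limsup_{t\to\infty}\left(\inf\,\sup\ \one^\top x(t)\right)^{1/t},\qquad x_0=e_k.
\]

\subsection{Games and circuits}
A \emph{discounted game} is a system of equations
\begin{equation}\label{eq:game}
y_k=\opt_{a\in\mathcal A_k}\left(c_a+P_a^\top y\right),\quad P_a\ge0,\quad \one^\top P_a<1,
\end{equation}
with finite sets $\mathcal A_k$. The right side is a monotone contraction, and its fixed point is called the value. With minima only, \eqref{eq:game} is a discounted MDP. Computing the value of \eqref{eq:game} is polynomial-time equivalent to computing the value of a simple stochastic game \cite{condon,andersson}.

A \emph{circuit} is a finite sequence of gates. Each gate is the minimum or maximum of finitely many affine functions of the inputs and of earlier gates, and the last gate is the output. The circuit is \emph{monotone} if all linear coefficients are nonnegative. It has \emph{unit gain} if, in each affine function, the absolute values of the linear coefficients sum to at most one. Constant terms are unrestricted in both cases.

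A \emph{tabulated function} $\varphi:\R\to\R$ is specified by an interval and a Boolean circuit. The circuit returns the value of $\varphi$, as a fixed-point binary number, at any of $2^b+1$ equally spaced points of the interval. The function is linear between these points and constant on either side of the interval. Its size is that of this description, so it may have exponentially many pieces. It can be evaluated in polynomial time, and its Lipschitz constant is at most exponential.

\section{Main result}

Let $\beta_i$ be the smallest nonnegative vector such that $B_{ij}+\beta_i\ge0$ for all $j$. We make two assumptions.

\begin{assumption}\label{as:pos}
$\bar A:=A-\sum_i\beta_iE_i^\top\ge0$.
\end{assumption}

\begin{remark}
The minimum of the $k$th entry of $Ax+Bu$ over admissible $u$ is $(\bar Ax)_k$. Hence Assumption~\ref{as:pos} says exactly that $\R^n_+$ is invariant. It follows from the two assumptions of \cite{ohlin}.
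\end{remark}

\begin{assumption}\label{as:cost}
$s>0$ and $r\ge0$.
\end{assumption}

Add an idle input to each group by setting $B_{i0}=0$ and $r_{i0}=0$, and put $\bar B_{ij}=B_{ij}+\beta_i\ge0$. Define
\begin{equation}\label{eq:T}
Tw=s+\bar A^\top w+\sum_{i=1}^M E_i\opt_{0\le j\le m_i}\left(r_{ij}+\bar B_{ij}^\top w\right),
\end{equation}
with a minimum for groups of the controller and a maximum for those of the adversary. The map $T$ is monotone, so $T^t0$ increases to a limit $p\in(0,\infty]^n$, and $p=Tp$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:pos} and \ref{as:cost}, $J^*(x_0)=p^\top x_0$, and the following problems are equivalent under polynomial-time Turing reductions:
\begin{itemize}
\item[(i)] Decide whether \eqref{eq:prob} has a finite value for all $x_0\in\R^n_+$.
\item[(ii)] Compute $p$ exactly, including its infinite entries, together with an optimal linear state feedback.
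\item[(iii)] Given $k$ and a rational $\theta>0$, decide whether $\lambda_k<\theta$.
\item[(iv)] Compute the value of a simple stochastic game.
\end{itemize}
Each of (i)--(iii) can be solved from the value of a single discounted game.
\end{theorem}

In logarithmic coordinates the equation $p=Tp$ involves only differences of variables, but it is no longer piecewise linear. The next theorem shows that such nonlinearities add no complexity.

\begin{theorem}\label{th:general}
Let $\Phi_1,\dots,\Phi_n:\R^{n+1}\to\R$ be given by monotone circuits that may also contain gates applying nondecreasing tabulated functions of one variable. With $v_0=0$, put
\[
F_i(v)=\Phi_i(v_0-v_i,\;v_1-v_i,\;\dots,\;v_n-v_i),
\]
and let $\rho,\eps\in(0,1]$ be rational. Then the equation
\begin{equation}\label{eq:net}
\rho v=F(v)
\end{equation}
has a unique solution $v$. If $\rho w\le F(w)$ then $w\le v$, and if $\rho w\ge F(w)$ then $w\ge v$. Moreover, one can construct a discounted game whose values at $n$ designated states are within $\eps$ of $v_1,\dots,v_n$. The construction takes time polynomial in the bit size of the circuits, $\rho$ and $\eps$.
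\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Scale the costs so that $s\ge\one$.

\emph{Step 1: the optimal cost.} This step follows \cite{ohlin,minimax}. Set $u_{i0}=E_i^\top x-\one^\top u_i\ge0$. Then $Ax+Bu=\bar Ax+\sum_{i,j}\bar B_{ij}u_{ij}$, so for $w\in[0,\infty]^n$,
\begin{multline*}
s^\top x+r^\top u+w^\top(Ax+Bu)\\
=(s+\bar A^\top w)^\top x+\sum_{i,j}(r_{ij}+\bar B_{ij}^\top w)u_{ij}.
\end{multline*}
A player can assign the whole amount $E_i^\top x$ of each of its groups to an index attaining the optimum in \eqref{eq:T}. In this way the controller keeps the expression at most $(Tw)^\top x$, and the adversary keeps it at least $(Tw)^\top x$, whatever the other does. Hence the value over $t$ steps is $(T^t0)^\top x_0$, and $J^*(x_0)\ge p^\top x_0$. For $w=p$ the controller's rule is a linear feedback, and summing over time bounds its cost by $p^\top x_0$. Thus $J^*(x_0)=p^\top x_0$, and $p$ determines an optimal feedback.

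\emph{Step 2: a capped equation.} For $H\ge1$ let $T_Hw=\min\{Tw,H\one\}$ and $p^H=\lim_tT_H^t0\in[1,H]^n$. Since $s\ge\one$ and $r\ge0$, for $w\ge0$ we have
\begin{equation}\label{eq:sub}
T_H(\theta w)\le\theta T_Hw-(\theta-1)\one\quad\text{if }\theta\ge1,
\end{equation}
and the reverse inequality holds if $0<\theta\le1$. It follows that $p^H$ is the only nonnegative fixed point. Indeed, if $w,w'$ are two of them and $\theta=\max_kw'_k/w_k>1$, then $w'\le T_H(\theta w)<\theta w$, a contradiction. Also $p^H\le p$, and $p^H\ge T^t0$ once $H\one\ge T^t0$. Therefore $p^H\to p$ as $H\to\infty$.

Select an active alternative in every minimum and maximum of $T_H$ at $p^H$. This gives $p^H=c+Hd+Pp^H$ with $P\ge0$ and $c+Hd\ge\one$. Since $Pp^H<p^H$, the matrix $I-P$ is invertible. Fix a selection that occurs for an unbounded set of $H$, and write the solution of its linear system as $\alpha+H\zeta$. This vector is a nonnegative fixed point of $T_H$ whenever it is nonnegative and the selected alternatives are active. These conditions are finitely many affine inequalities in $H$, and they hold for arbitrarily large $H$. By Cramer's rule their coefficients have polynomial bit size. We can therefore compute in advance an integer $R\ge2$ of polynomial bit size such that
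\begin{equation}\label{eq:affine}
p^H=\alpha+H\zeta\quad\text{for all }H\ge R,
\end{equation}
and all numerators and denominators in $\alpha,\zeta$ are at most $R$ in absolute value. Clearly $0\le\zeta\le\one$. If $\zeta_k=0$ then $p_k=\alpha_k\le R$, and otherwise $p_k=\infty$.

\emph{Step 3: growth rates.} We claim that
\begin{equation}\label{eq:growth}
p_k<\infty\iff\lambda_k<1.
\end{equation}
Let $S$ be the map \eqref{eq:T} with $s$ and $r$ set to zero. As in Step~1, $\lambda_k=\limsup_t(S^t\one)_k^{1/t}$. On the finite entries of $p$ we have $Sp\le p-\one$. Thus $Sp\le(1-1/R)p$, and $S^t\one\le(1-1/R)^tp$. This proves one implication. Next, divide $p^H=T_Hp^H$ by $H$ and let $H\to\infty$. We get $\zeta=\min\{S\zeta,\one\}$, so $S^t\one\ge\zeta$ for all $t$. If $p_k=\infty$, then $\zeta_k>0$ and $\lambda_k\ge1$.

Dividing $A$ and $B$ by $\theta$ divides $\lambda_k$ by $\theta$. By \eqref{eq:growth}, problem (i) reduces to (iii), and (iii) reduces to (ii).

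\emph{Step 4: (ii) reduces to (iv).} Put
\[
H=4R^2,\quad \eta=\frac1{32HR^2},\quad W=\lceil\log_2H\rceil+1,
\]
and $v^*=\ln p^H$. Define $G_k(v)=e^{-v_k}(T_He^v)_k-1$. Moving the factor $e^{-v_k}$ inside the sums, minima and maxima of $T_H$ expresses $G_k$ as a monotone circuit in the numbers $e^{v_l-v_k}$, $l=0,\dots,n$. By \eqref{eq:sub} and its reverse,
\[
G(v^*+\eta\one)\le-\frac{\eta}{2H}\one,\qquad G(v^*-\eta\one)\ge\frac{\eta}{2H}\one.
\]
At both points all exponents lie in $[-W,W]$. Replace the exponential by a tabulated approximation on this interval, accurate enough to change $G$ by at most $\eta/(4H)$ at the two points. Polynomially many bits suffice. The table is nondecreasing if its entries are computed with error below half the smallest increment of the exponential between grid points.

Call the resulting map $F$ and take $\rho=\eta/(4HW)$. The comparison statement in Theorem~\ref{th:general} places the solution of \eqref{eq:net} between $v^*-\eta\one$ and $v^*+\eta\one$. With $\eps=\eta$, one discounted game therefore yields $v^*$ within $2\eta$. Exponentiating, we obtain a rational approximation of $p^H$ with error at most $8\eta H=1/(4R^2)$.

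If $p_k=\infty$, then \eqref{eq:affine} gives $p^H_k\ge H/R-R=3R$. Otherwise $p_k^H=p_k\le R$ is a rational number with denominator at most $R$. The approximation distinguishes the two cases. In the second case, continued fractions recover $p_k$ exactly.

\emph{Step 5: (iv) reduces to (i).} This direction is essentially in \cite{ewy}, and we include a short argument. Let $y^*$ be the value of \eqref{eq:game}. Adding a large constant $C$ to all values replaces $c_a$ by $c_a+C(1-\one^\top P_a)$, so we may assume $c_a\ge1$. For an index $l$ and a rational $\theta>0$, consider
\begin{equation}\label{eq:hard}
y_k=\opt_{a\in\mathcal A_k}\left(1+c_az+P_a^\top y\right),\qquad z=1+y_l/\theta.
\end{equation}
The right side has the form \eqref{eq:T} with $s=\one$, $r=0$ and $E_k=e_k$. To see this, let the $k$th column of $A$ be the coefficient vector of one action at $k$, and let the $B_{kj}$ be the differences between the other coefficient vectors and this one. The orthant is invariant, so Assumption~\ref{as:pos} holds.

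If $p=(y,z)$ is finite, then $y/z$ dominates its image under \eqref{eq:game}. Hence $y\ge zy^*$ and $z\ge1+zy_l^*/\theta$, which gives $y_l^*<\theta$. Conversely, if $y^*_l<\theta$, then $w=((z+1)y^*,z)$ satisfies $Tw\le w$ for large $z$, so $p\le w$ is finite. Thus (i) decides whether $y^*_l<\theta$. Since $y_l^*$ is rational of polynomial bit size, bisection and continued fractions determine it.
\end{proof}

An entropy game is described by a map
\[
(\mathcal Fw)_k=\min_{a\in\mathcal A_k}\,\max_{b\in\mathcal B_a}\,Q_b^\top w,
\]
with finite sets $\mathcal A_k,\mathcal B_a$ and nonzero nonnegative integer vectors $Q_b$. Its value from state $k$ is $\lim_t(\mathcal F^t\one)_k^{1/t}$ \cite{akian}.

\begin{corollary}
Deciding whether the value of an entropy game, with weights in binary, is less than a rational $\theta>0$ is polynomial-time equivalent to solving simple stochastic games.
\end{corollary}

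\begin{proof}
Divide every $Q_b$ by $\theta$. Form a network as in Step~5, with one node for each minimum and one for each maximum. Two steps of $S$ make one step of $\mathcal F/\theta$, so the value is less than $\theta$ exactly when $\lambda_k<1$. Conversely, the map $S$ belonging to \eqref{eq:hard} becomes an entropy game after we insert moves with a single option and clear denominators. The claim then follows from \eqref{eq:growth}.
\end{proof}

\section{Simulation of nonlinear couplings}

We now prove Theorem~\ref{th:general}. The main task is to approximate a nondecreasing tabulated function by a monotone circuit, although the Boolean circuit defining it may use negation freely. The first lemma hides negation by adding the input to every signal.

\begin{lemma}\label{le:rails}
From a unit gain circuit for $h:\R\to\R$ one can construct, in polynomial time, monotone circuits for $t+h(t)$ and $t-h(t)$.
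\end{lemma}

\begin{proof}
For each gate $G$ we compute both $G^+=t+G$ and $G^-=t-G$. For the input these are $2t$ and $0$. For an affine function $\ell=c+\sum_ew_eG_e$,
\begin{multline*}
t\pm\ell=\pm c+\Big(1-\sum_e|w_e|\Big)t\\
+\sum_{w_e>0}w_eG_e^{\pm}+\sum_{w_e<0}|w_e|G_e^{\mp},
\end{multline*}
and all linear coefficients are nonnegative. If $G=\min_a\ell_a$, then $G^+=\min_a(t+\ell_a)$ and $G^-=\max_a(t-\ell_a)$. Maxima are treated symmetrically.
\end{proof}

For $t\in[0,1]$ and $k\ge-1$, let $h_k(t)$ be the distance from $t$ to $2^{-k}\mathbb Z$. These sawtooth functions have unit gain circuits, since
\[
h_{-1}(t)=t,\qquad h_k=\min\{h_{k-1},\,2^{-k}-h_{k-1}\}.
\]

\begin{example}
The expansion $t^2=t-\sum_{k\ge0}2^{-k-1}h_k(t)$ on $[0,1]$ is used in \cite{yarotsky}. Lemma~\ref{le:rails} makes it monotone. Start from $U_0=2t$ and $V_0=0$, and let
\begin{align*}
U_{k+1}&=\min\{U_k,\,V_k+2^{-k}\},\\
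V_{k+1}&=\max\{V_k,\,U_k-2^{-k}\}.
\end{align*}
Then $V_k=t-h_{k-1}(t)$, and $\sum_{k=1}^b2^{-k}V_k$ is within $2^{-b}$ of $t^2$. Thus $b$ rounds of play and one random move compute a square to $b$ bits.
\end{example}

The next lemma treats any Lipschitz function, at the price of a gain proportional to the number of bits.

\begin{lemma}\label{le:lip}
Let $Z$ be a power of two. Let $\psi:\R\to\R$ be $1$-Lipschitz and constant on either side of $[0,Z]$. Suppose a Boolean circuit returns $\psi(jZ2^{-b})$ with error at most $Z2^{-b}$ for $j=0,\dots,2^b$. Put $\kappa=4b+4$. Then one can construct, in polynomial time, a unit gain circuit $h$ with $|\kappa h-\psi|\le Z2^{1-b}$ on $\R$.
\end{lemma}

\begin{proof}
Multiplying all constant terms of a circuit by $Z$ turns $h(t)$ into $Zh(t/Z)$, so we may assume $Z=1$. Clipping the input has unit gain, so we may also assume $t\in[0,1]$.

For $0\le k\le b$, let $\psi_k$ interpolate the returned values linearly on the grid $2^{-k}\mathbb Z$. Then $|\psi_b-\psi|\le2^{1-b}$, and all slopes of all $\psi_k$ lie in $[-3,3]$. On each grid interval $I$ of length $2^{-k}$, $k<b$,
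\[
\psi_{k+1}-\psi_k=c(I)\,h_k,
\]
where $c(I)$ is half the difference between the two slopes of $\psi_{k+1}$ on $I$. Thus $|c(I)|\le3$, and $c(I)$ is a dyadic rational. For a suitable polynomially large $q$, the number $c(I)/4-2^{-q}$ is an odd multiple of $2^{-q}$ in $(-1,1)$. Hence
\begin{equation}\label{eq:digits}
\frac{c(I)}4=2^{-q}+\sum_{l=1}^q2^{-l}\sigma_l(I),\qquad\sigma_l(I)\in\{-1,1\}.
\end{equation}
Each $\sigma_l(I)$ is computed from the index of $I$ by a Boolean circuit of polynomial size.

We claim that $\sigma_l(I)h_k(t)$, where $I$ is the interval containing $t$, has a unit gain circuit. For $1\le j\le k$ put $g_j=h_{j-2}-2^{-j}$. This function changes sign exactly at the odd multiples of $2^{-j}$, and $|g_j(t)|$ is the distance from $t$ to these points. In particular $|g_j|\ge h_k$. For $t$ in the interior of $I$, we have $g_j(t)>0$ exactly when binary digits $j-1$ and $j$ of $t$ differ, digit $0$ being zero. The signs of $g_1,\dots,g_k$ thus determine the index of $I$ through a small Boolean circuit.

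Take a Boolean circuit that computes $\sigma_l(I)$ from these signs. Evaluate it on the real numbers $g_j(t)$, replacing AND, OR and NOT by minimum, maximum and change of sign, and truth values by $\pm1$. By induction, each wire has the correct sign and absolute value at least $h_k(t)$. The output $o(t)$ therefore satisfies
\[
\max\{-h_k(t),\min\{h_k(t),o(t)\}\}=\sigma_l(I)h_k(t).
\]
At the endpoints of $I$ both sides vanish. This proves the claim.

The weights in \eqref{eq:digits} sum to one, so $(\psi_{k+1}-\psi_k)/4$ has a unit gain circuit. So does the affine function $\psi_0/4$. The average of these $b+1$ functions is $h=\psi_b/\kappa$.
\end{proof}

The two lemmas give a monotone circuit for a function plus a large multiple of its argument. If the function is nondecreasing, this multiple can be removed a little at a time.

\begin{lemma}\label{le:mono}
Given a nondecreasing tabulated function $\varphi$ and a rational $\eps\in(0,1]$, one can construct in polynomial time a monotone circuit that is within $\eps$ of $\varphi$ on all of $\R$.
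\end{lemma}

\begin{proof}
After increasing affine changes of argument and value, and clipping of the input, we may assume $\varphi:[0,1]\to[0,1]$. Let $\Lambda\ge1$ be a Lipschitz constant of polynomial bit size. For an integer $b$ chosen below, set $\kappa=4b+4$ and
\[
\mu_j=\kappa\Lambda(1-1/\kappa)^j,\qquad\varphi_j(t)=\varphi(t)+\mu_jt.
\]
Apply Lemma~\ref{le:lip} to $\varphi/\Lambda$ to obtain $h$. By Lemma~\ref{le:rails}, the function $\mu_0(t+h(t))$ has a monotone circuit. It is within $\Lambda2^{1-b}$ of $\varphi_0$.

Let $Z$ be the least power of two with $Z\ge1+\mu_0$. On $\varphi_j([0,1])\subseteq[0,Z]$ define $\chi_j=\mu_j\varphi_j^{-1}$, and extend it continuously by constants. Since $\varphi$ is nondecreasing, the slopes of $\varphi_j$ are at least $\mu_j$. Hence $\chi_j$ is nondecreasing and $1$-Lipschitz. Put $f_j(z)=z-\chi_j(z)/\kappa$. This function is also $1$-Lipschitz, and
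\[
f_j(\varphi_j(t))=\varphi_j(t)-\mu_jt/\kappa=\varphi_{j+1}(t).
\]

Bisection evaluates $\chi_j$ within $Z2^{-b}$ in time polynomial in $b$, $j$ and the size of $\varphi$. This computation can be written as a Boolean circuit. Lemmas~\ref{le:lip} and~\ref{le:rails} then give a monotone circuit within $Z2^{1-b}$ of $f_j$ on $\R$.

Compose the circuit for $\varphi_0$ with those for $f_0,\dots,f_{N-1}$, where $N=\lceil\kappa\log_2(2\mu_0/\eps)\rceil$. Since each $f_j$ is $1$-Lipschitz, the errors add. The result is within $(N+1)Z2^{1-b}$ of $\varphi_N$, and $|\varphi_N-\varphi|\le\mu_N\le\eps/2$. As $Z\le4\kappa\Lambda$, a choice $b=O(\log(2\Lambda/\eps))$ makes the total error at most $\eps$. Then $N$ and all circuit sizes are polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let $L>0$ be a common Lipschitz constant of the $\Phi_i$ in the maximum norm, and put
\[
\Psi(v)=\frac{Lv+F(v)}{L+\rho}.
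\]
Suppose $v\le w+d\one$ with $d\ge0$, and let $\delta=w_i+d-v_i\ge0$. Every argument of $\Phi_i$ at $v$ exceeds the corresponding argument at $w$ by at most $\delta$. Thus $F_i(v)\le F_i(w)+L\delta$, which gives
\[
\Psi_i(v)\le\Psi_i(w)+\frac{L}{L+\rho}\,d.
\]
So $\Psi$ is a monotone contraction. This proves existence, uniqueness and the comparison statement. It also shows that a uniform change of at most $\rho\eps$ in $F$ moves the solution by at most $\eps$.

An error at one gate of $\Phi_i$ is amplified by at most the product of the Lipschitz constants of the later gates, each taken to be at least one. This product has polynomial bit size. By Lemma~\ref{le:mono}, we can therefore replace all tabulated functions by monotone circuits while changing $F$ by at most $\rho\eps$. It remains to represent \eqref{eq:net} exactly when each $\Phi_i$ is an ordinary monotone circuit.

Fix $i$. Give the inputs of $\Phi_i$ level $0$ and its gates levels $1,\dots,D$ in order. A gate of level $d$ has the form
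\[
G=\opt_a\Big(c_a+\sum_eP_{ae}G_e\Big),\qquad P_{ae}\ge0,
\]
where $G_e$ has level $d_e<d$. Choose an integer $g\ge1$ bounding all sums $\sum_eP_{ae}$, and put
\[
\tau=\rho g^{-D},\qquad\gamma=1-\tau/(4D).
\]
To each input or gate $G$ of level $d$ associate the variable
\[
Y=\gamma^d\left(v_i+g^{-d}G\right).
\]
For the input $v_j-v_i$ this variable is simply $v_j$. For a gate, substitution gives
\begin{multline}\label{eq:gate}
Y=\opt_a\Big[\gamma^dg^{-d}c_a+\sum_e\pi_{ae}\gamma^{d-d_e}Y_e\\
+\gamma^d\Big(1-\sum_e\pi_{ae}\Big)v_i\Big],
\end{multline}
where $\pi_{ae}=P_{ae}g^{d_e-d}$. Since $\sum_e\pi_{ae}\le1$, the coefficients of the variables in each bracket are nonnegative and sum to at most $\gamma<1$. Finally, if $Y_{\mathrm{out}}$ belongs to the output gate, the equation $\rho v_i=F_i(v)$ reads
\begin{equation}\label{eq:close}
v_i=\frac{Y_{\mathrm{out}}}{\gamma^D(1+\tau)},
\end{equation}
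and $\gamma^D(1+\tau)\ge(1-\tau/4)(1+\tau)>1$.

Equations \eqref{eq:gate} and \eqref{eq:close}, taken over all $i$, thus form a discounted game of polynomial bit size. The solution of \eqref{eq:net}, extended by the variables $Y$, satisfies them. It is therefore the value of the game.
\end{proof}

\section{Implementation without an adversary}

The game constructed above is much larger than the network, and it has two players even when \eqref{eq:prob} has one. For the problem of \cite{ohlin} we now give a reduction that keeps both the graph and the single player.

Choose $\delta>0$ with $\delta\sum_iE_i\le s/2$. The equation $p=Tp$ becomes
\begin{align*}
p&=s-\delta\textstyle\sum_iE_i+\bar A^\top p+\sum_iq_iE_i,\\
q_i&=\min_j\left(\delta+r_{ij}+\bar B_{ij}^\top p\right).
\end{align*}
Under the assumptions of \cite{ohlin}, $\beta_i$ is a multiple of $e_i$, so these equations use only the links given by $A$, $B$ and the $E_i$. After scaling the costs, $v^*=(p,q)$ solves a system
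\begin{equation}\label{eq:one}
v_k=\min_{a\in\mathcal A_k}\left(c_a+P_a^\top v\right),\quad c_a\ge1,\quad P_a\ge0,
\end{equation}
with no restriction on $\one^\top P_a$.

Algorithm~\ref{alg} treats the part of each action that causes growth as a fixed cost, priced at the current estimate. Step~3 uses only the values at a node and its neighbors.

\begin{algorithm}[h]
\caption{Reduction to discounted MDPs}\label{alg}
\begin{algorithmic}[1]
\State $v\gets\one$, \ $\gamma\gets1-1/K$
\Loop
\State for each node $k$ and action $a\in\mathcal A_k$, set
\Statex $\qquad\quad\theta_a\gets\gamma v_k/\max\{\gamma v_k,\,P_a^\top v\}$
\State solve for $w$ the system
\Statex $\qquad\quad w_k=\min\limits_{a\in\mathcal A_k}\left[c_a+(1-\theta_a)P_a^\top v+\theta_aP_a^\top w\right]$
\State $v\gets w$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:mdp}
Suppose that \eqref{eq:one} has a solution $0\le v^*\le K\one$ for a known $K>1$. In the variables $w_k/v_k$, Step~4 of Algorithm~\ref{alg} is an MDP on the graph of \eqref{eq:one} with discount factor at most $1-1/K$. After $t$ passes,
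\[
\Big(1-(1-1/K)^{2^t}\Big)v^*\le v\le v^*.
\]
In particular, $\lceil\log_2K+\log_2\ln(1/\eps)\rceil$ such MDPs give relative error at most $\eps$, for $0<\eps\le1/e$.
\end{theorem}

\begin{proof}
Let $Uw$ denote the right side in Step~4. Since $\theta_aP_a^\top v\le\gamma v_k$, the first claim holds, and $U$ is a monotone contraction in the maximum norm weighted by $v$. For $a\in\mathcal A_k$ put $z_a=c_a+P_a^\top v-v_k$. We show that the conditions
\[
z_a\ge0\ \text{ for all }a,\qquad(1-d)v^*\le v\le v^*
\]
are preserved by one pass, with $d$ replaced by $d^2$. Initially they hold with $d=1-1/K$.

We have $Uv\ge v$ and $Uv^*\le v^*$, so $v\le w\le v^*$. Since $w\ge v$, also $w_k\le c_a+P_a^\top w$ for every $a\in\mathcal A_k$. Thus the new $z_a$ are nonnegative.

Let $y=v^*-v$. Then $(1-d)y\le dv$, and \eqref{eq:one} gives $y_k\le z_a+P_a^\top y$. Furthermore,
\[
(1-\theta_a)P_a^\top v=\max\{0,\,z_a-c_a+v_k/K\}\le z_a.
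\]
Combining these three inequalities, with $y'=(1-d)y$,
\begin{align*}
y'_k&\le(1-d)z_a+(1-\theta_a)P_a^\top y'+\theta_aP_a^\top y'\\
&\le(1-d)z_a+d(1-\theta_a)P_a^\top v+\theta_aP_a^\top y'\\
&\le z_a+\theta_aP_a^\top y'.
\end{align*}
This says that $v+y'\le U(v+y')$. Hence $w\ge v+y'$, and $v^*-w\le dy\le d^2v^*$.
\end{proof}

\begin{remark}
Any exact MDP solver, centralized or distributed, can be used in Step~4, and no stabilizing feedback is needed to start. The proof uses $z_a\ge0$ for every action. This fails at nodes of an adversary, which is why Theorem~\ref{th:main} needs a different construction.
\end{remark}

\section{Example: simultaneous moves}

Theorem~\ref{th:general} also applies when the two players act simultaneously at the same node, so that optimal play is randomized.

\begin{example}
A discounted game in the sense of Shapley \cite{shapley} has as its value the unique solution $v^*$ of
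\[
v_i=\val\Big(C_i+\sum_jv_jQ_{ij}\Big).
\]
Here $\val$ is the value of a matrix game in which the row player maximizes. The matrices $Q_{ij}$ are nonnegative, and the entries of $\sum_jQ_{ij}$ are at most $\gamma<1$. See \cite{batziou} for known complexity bounds. Suppose that \emph{each matrix $C_i$ has two rows or two columns}. We show that one discounted game of the form \eqref{eq:game}, of size polynomial in the data and $\log(1/\eps)$, gives $v^*$ within $2\eps$.

Let $Z_i(v)=C_i+\sum_jv_jQ_{ij}-v_i\one\one^\top$. Its entries are nondecreasing affine functions of the differences $v_j-v_i$, $j=0,\dots,n$. With $\eta=(1-\gamma)\eps$, we have $\val Z_i(v^*)=0$ and $\val Z_i(v^*-\eps\one)\ge\eta$.

Write $a_\pm=\max\{\pm a,0\}$. For $Z=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ define
\begin{multline*}
G(Z)=\max\{a_+b_+,\ c_+d_+,\\
a_+d_+-b_-c_-,\ b_+c_+-a_-d_-\}\ge0.
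\end{multline*}
This function is nondecreasing in each entry. It has two further properties.

First, $G(Z)=0$ if $\val Z\le0$. Indeed, if one of the first two terms is positive, then $Z$ has a positive row. If the third is positive, choose $\pi\in(0,1)$ with $\pi a>(1-\pi)c_-$ and $(1-\pi)d>\pi b_-$. Mixing the rows with weights $\pi$ and $1-\pi$ makes both columns positive. The fourth term is symmetric.

Second, $G(Z)\ge\eta^2$ if $\val Z\ge\eta$. Each column then has an entry of at least $\eta$. If these entries lie in the same row, we are done. Otherwise assume by symmetry that $a,d\ge\eta$. The claim is clear unless $b,c<0$. In that case an optimal mixture satisfies $\pi a\ge\eta+(1-\pi)c_-$ and $(1-\pi)d\ge\eta+\pi b_-$. Multiplying gives $ad-b_-c_-\ge\eta^2$.

By Helly's theorem on the line, the value of a matrix with two rows is the least value of its $2\times2$ submatrices. With two columns it is the greatest. Let $F_i(v)+\eta^2/2$ be the corresponding minimum or maximum of $G$ over the submatrices of $Z_i(v)$. Then
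\[
F_i(v^*-\eps\one)\ge\eta^2/2,\qquad F_i(v^*)=-\eta^2/2.
\]

It remains to express the products by scalar functions. For small $\xi>0$, the product $a_+d_+$ is approximated on bounded sets by $\exp(\ln\max\{a,\xi\}+\ln\max\{d,\xi\})$. Replacing each scalar function $f(t)$ in this expression by $-f(-t)$ gives a monotone expression for $-b_-c_-$. The entries of $v^*$ are bounded by the largest absolute entry of the $C_i$ divided by $1-\gamma$. Hence tables of polynomial size change $F$ by at most $\eta^2/4$ at the two points above. Choose $\rho$ so that $\rho(\|v^*\|_\infty+\eps)\le\eta^2/4$. The solution of \eqref{eq:net} then lies between $v^*-\eps\one$ and $v^*$, and Theorem~\ref{th:general} supplies the game.
\end{example}

\section{Conclusion}

For linear cost networks with positive state costs and nonnegative input costs, growth adds at most polynomial overhead to the corresponding stochastic problem. With an adversary, the optimal cost and growth rate problems are equivalent to simple stochastic games, and so are entropy games. Without one, and given a bound on the cost, a short sequence of discounted MDPs on the same graph is enough. Theorem~\ref{th:general} allows arbitrary monotone nonlinearities only in one variable at a time. Whether it extends to arbitrary monotone functions of a fixed number of variables is left open.

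\end{document}
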